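# The Price of Compositionality: Exact Local Power Envelopes for Covariate Importance Testing in Conditioned Product Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

When $p$ covariates sum to a constant, model-free tests of covariate importance use a lower bound $m$ on the number of unimportant covariates. We determine how much power any such test can have. We assume that the covariates have the known law of independent variables conditioned on their sum, under regularity conditions that cover Dirichlet, multinomial and Dirichlet-multinomial designs with bounded parameters. We let $p\to\infty$ with sample size $n\ge p^\gamma$, $\gamma>1/2$.

For every root-$n$ local alternative involving finitely many covariates, and every growth rate of $m$ outside certain critical windows, we find the exact limit of the optimal power. If $m\gg\sqrt p$, compositionality costs nothing. If $\log p\ll m\ll\sqrt p$, it erases exactly the linear part of the signal. As $m$ decreases further, the higher polynomial degrees are erased one at a time. With no sparsity assumption, every valid test has trivial limiting power against all these alternatives.

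The tests attaining these limits are valid in finite samples for any known compositional design. We also prove two barriers. For negatively associated designs and signals in one covariate, conditional randomization tests lose the linear part even when $m=p^{0.99}$. For $n$ a sufficiently large power of $p$, using the low-degree parts is at least as hard as detecting a planted Gaussian subtensor.

## 1 Introduction

### 1.1 Background and Motivation

Relative abundances, time budgets and knockout indicators are covariates whose sum is fixed. Each is a function of the others, so the usual null hypothesis of conditional independence is always true. Bhaduri, Ma and Janson (2025), henceforth BMJ, showed that importance can still be defined through the nontrivial Markov boundary of the response. Their BCP test assesses a covariate by combining $p-1$ bivariate conditional independence tests through partial conjunction (Benjamini and Heller, 2008).

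BCP takes one piece of prior knowledge: a number $m$ of covariates that the analyst believes to be unimportant, without knowing which ones. The default $m=2$ requires no assumption. In BMJ's simulations the tests are conservative, and their power depends markedly on $m$. Is this loss caused by the method or by the problem? And how much must an analyst assume in order to do as well as with unconstrained covariates? The following instance of our results shows what the answers look like.

**Example 1.** Let $X$ be uniform on the simplex, rescaled to sum to $p$. Let $n=p\to\infty$ and $Y=\mu X_1/\sqrt n+\varepsilon$, with $\varepsilon\sim N(0,1)$ and $\mu>0$ fixed. If the covariates were instead independent standard exponentials, the best level-$\alpha$ test would have limiting power $\Phi(\mu-z_\alpha)$. On the simplex, the same power is attainable with $m=p^{0.51}$. With $m=p^{0.49}$, no valid test has limiting power above $\alpha$, however large $\mu$ is.

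Now replace $X_1$ by $\log X_1$ in the model. At $m=p^{0.49}$, exactly $1-6/\pi^2\approx39\%$ of the Fisher information survives. The fraction falls to about $24\%$ at $m=(\log p)^{3/4}$, and to zero at $m=2$.

### 1.2 Contributions

1. **The exact power envelope.** For conditioned product designs (Assumption 1), root-$n$ alternatives in finitely many covariates, and $n\ge p^\gamma$ with $\gamma>1/2$, Theorem 2.1 gives the limiting optimal power outside critical windows. Expand the signal in orthogonal polynomials of the tested covariate. Its degree-$l$ component is useless if $m^{l-1}\ll\log(1+p/m^2)$, and fully usable if $m^{l-1}\gg\log(1+p/m^2)$.

2. **Tests that attain it.** We construct two tests that are valid in finite samples for any known compositional design, with no positive dependence condition. One needs a single pass through the data and, in the setting above, reaches the unconstrained envelope when $m\gg\sqrt p$. The other searches over subsets and reaches the envelope in the remaining regimes.

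3. **Limits of restricted tests.** For negatively associated designs and signals in one covariate, conditional randomization cannot come close to the $\sqrt p$ threshold. For $n\ge p^{6r}$, any test that uses the components of degree at most $r$ solves a planted subtensor problem of order $r$, which is believed to be hard when $m\le p^{1/2-\epsilon}$.

### 1.3 Related work

The testing problem is BMJ's. They prove validity and study power by simulation. We know of no earlier power envelope for it.

For unconstrained covariates, the power of the conditional randomization test (Candès et al., 2018) is studied by Katsevich and Ramdas (2022), Wang and Janson (2022) and Niu et al. (2024). Shah and Peters (2020) show that conditional independence is untestable when the law of continuous covariates is unknown. Our impossibility result holds with that law known.

The closest statistical results concern Gaussian sequence models with an unknown common shift, which resemble the linear part of our problem. Kotekal and Gao (2023) find a transition at $\sqrt p$ null coordinates in global testing under equicorrelation. Kotekal and Gao (2024) and Wang, Chai and Gao (2026) obtain optimal rates for estimating the shift and for confidence intervals. Those are parametric rate results. Our null allows an arbitrary law of $Y$ given $X$, we obtain the exact limiting power, and the transitions above degree one have no counterpart in those models.

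Several tools are borrowed. The second moment method for random supports, and the quantity $\log(1+p/m^2)$, come from sparse detection (Baraud, 2002). Our higher thresholds match those for submatrices and subtensors (Butucea and Ingster, 2013; Luo and Zhang, 2022). Comparing a conditioned product law with the product law is classical (Diaconis and Freedman, 1988). Our tests spend part of their level on a nuisance bound, as in Berger and Boos (1994), and one uses a U-statistic of the type in Chen and Qin (2010). Our reduction combines Le Cam's sufficiency argument with Lindeberg replacement. For other reductions between planted and Gaussian models, see Brennan, Bresler and Huleihel (2018) and Lou, Bresler and Pananjady (2025).

### 1.4 Notation

We write $[p]=\{1,\dots,p\}$, $A^c=[p]\setminus A$ and $X_A=(X_i)_{i\in A}$. The standard normal distribution function is $\Phi$, and $z_a=\Phi^{-1}(1-a)$. Sample averages are denoted by $\mathbb P_n$. Limits are taken as $p\to\infty$, with $n$ and $m$ depending on $p$, and $a\ll b$ means $a/b\to0$. The constant $C$ may change from line to line and never depends on $n$, $p$ or $m$.

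### 1.5 Outline

Section 2 states the power envelope, and Section 3 gives the tests that attain it. Section 4 treats randomization tests and polynomial-time tests. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 The power envelope for compositional covariates

### 2.1 The null hypothesis

We observe $n$ i.i.d. copies of $(X,Y)$, where $X\in\mathbb R^p$ has a constant sum and a known law. The law of $Y$ given $X$ is unrestricted, and we test covariate 1. Write $\mathcal H_A$ for the statement $Y\perp\!\!\!\perp X_A\mid X_{A^c}$. By the weak union property, $\mathcal H_A$ implies $\mathcal H_{A'}$ for all $A'\subseteq A$. For $m\ge2$, define

$$\mathcal H(m):\quad \mathcal H_A\text{ holds for some }A\ni1\text{ with }|A|\ge m .$$

BMJ's set $\mathcal S$ of important covariates consists of those $j$ for which every $\mathcal H_{\{i,j\}}$, $i\ne j$, is false. So $\mathcal H(2)$ is exactly their null hypothesis $1\notin\mathcal S$. If $\mathcal S$ is a Markov boundary of size less than $\bar s$, as their sparse tests assume, then $1\notin\mathcal S$ is equivalent to $\mathcal H(p-\bar s+1)$.

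Fix $\alpha\in(0,1/2)$. A possibly randomized test is *valid* if it rejects with probability at most $\alpha$ under every law of $Y$ given $X$ that satisfies $\mathcal H(m)$.

### 2.2 Conditions on the covariates and the alternative

To isolate the effect of the sum constraint, we consider designs in which it is the only source of dependence.

**Assumption 1 (Conditioned product design).** Let $Z_1,Z_2,\dots$ be independent. Either all have Lebesgue densities, in which case $\mathbb T=\mathbb R$, or all are integer valued, in which case $\mathbb T=[-\pi,\pi]$. The vector $X$ has the law of $(Z_1,\dots,Z_p)$ given $\sum_{i\le p}Z_i=\tau_p$. With $M_i(u)=Ee^{u(Z_i-EZ_i)}$, there are constants $c\in(0,1)$ and $C$ such that:

- (i) $|\tau_p-\sum_{i\le p}EZ_i|\le C\sqrt p$, and $Ee^{2c|Z_i-EZ_i|}\le C$ for all $i$;
- (ii) $|M_i(u+\mathrm it)|\le M_i(u)(1+t^2)^{-c}$ for all $i$, real $|u|\le c$ and $t\in\mathbb T$;
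- (iii) the maximal correlation between $Z_1$ and $Z_1+Z_i$ is at most $1-c$ for all $i\ne1$.

Conditions (i) and (ii) give a local limit theorem. Condition (iii) says that no function of $Z_1$ is nearly determined by a pairwise sum.

**Proposition 2.1.** *Let the $a_i$ lie in a compact subset of $(0,\infty)$, fix $q\in(0,1)$, and let $\tau_p$ be a feasible total as in (i). Assumption 1 holds when the $Z_i$ are* Gamma$(a_i,1)$, Poisson$(a_i)$, *negative binomial* $(a_i,q)$, $N(0,a_i)$, *or* Bernoulli$(q)$.

These give, respectively, rescaled Dirichlet, multinomial, Dirichlet-multinomial, constrained Gaussian and uniform gene knockout designs.

Our alternatives allow finitely many other covariates to have strong effects. Fix a finite set $R\subset\{2,3,\dots\}$ and a conditional density $q_0(y\mid x_R)$ with respect to a $\sigma$-finite measure $dy$. Put $V=(X_R,Y)$ and $J=[p]\setminus(R\cup\{1\})$.

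**Definition 2.1 (Local alternative).** Conditional densities $q_n(y\mid x_1,x_R)$ form a *local alternative with score* $g(x_1,x_R,y)$ if

$$E\int\Big[\sqrt n\,\big(\sqrt{q_n}-\sqrt{q_0}\big)-\tfrac12g\sqrt{q_0}\Big]^2dy\to0,$$

where the expectation is over $(x_1,x_R)=(Z_1,Z_R)$. We write $Q_n$ and $P_0$ for the laws of $(X,Y)$ under $q_n$ and $q_0$.

For functions of $(x_1,x_R,y)$, let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of $(Z_1,Z_R,Y)$ with $Y\sim q_0(\cdot\mid Z_R)$. Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials of $Z_1$, with $\pi_l=0$ if $Z_1$ has at most $l$ support points. They are complete because $Z_1$ has an exponential moment. Hence

$$g=\sum_{l\ge0}\pi_l(x_1)h_l(v),\qquad E_{P_0}[h_l(V)\mid X_R]=0 .$$

Define the information above degree $r$, and the corresponding power, by

$$I_r=\sum_{l>r}\|h_l\|^2,\qquad \beta_r=\Phi\big(\sqrt{I_r}-z_\alpha\big).$$

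The value $\beta_0$ is the classical envelope for testing conditional independence when the covariates are the unconstrained $Z_i$. As $r\to\infty$, $\beta_r$ decreases to $\alpha$.

### 2.3 The envelope

Let $\Pi_n$ be the supremum of the power against $Q_n$ over all valid tests of $\mathcal H(m)$.

**Theorem 2.1 (Power envelope).** *Suppose that Assumption 1 holds, $Q_n$ is a local alternative, $2\le m\le p-|R|$, and $n\ge p^\gamma$ for a fixed $\gamma>1/2$. Let $\lambda=\log(1+p/m^2)$.*

- *(a) If $\lambda\to0$, then $\Pi_n\to\beta_0$.*
- *(b) If $m^{r-1}\ll\lambda\ll m^r$ for a fixed integer $r\ge1$, then $\Pi_n\to\beta_r$.*
- *(c) If $m^r\ll\lambda$ for every fixed $r$, then $\Pi_n\to\alpha$.*

After passing to a subsequence, these cases cover everything except the critical windows $\lambda\asymp m^r$, $r\ge0$. In terms of $m$ they read as follows.

| Assumed number of unimportant covariates | Part of the signal erased | Limiting optimal power |
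|---|---|---|
| $m\gg\sqrt p$ | none | $\beta_0$ |
| $\log p\ll m\ll\sqrt p$ | degree 1 | $\beta_1$ |
| $(\log p)^{1/r}\ll m\ll(\log p)^{1/(r-1)}$, $r\ge2$ | degrees $1,\dots,r$ | $\beta_r$ |
| $m=(\log p)^{o(1)}$, including $m=2$ | all | $\alpha$ |

In Example 1 the $\pi_l$ are Laguerre polynomials. The linear model has $I_0=\mu^2$ and $I_1=0$. The $l$th Laguerre coefficient of $\log x$ has absolute value $1/l$ for $l\ge1$, so the logarithmic model has $I_r=\mu^2\sum_{l>r}l^{-2}$.

The mechanism is the following. Under $\mathcal H_A$ the response may depend on $\sum_{i\in A}X_i$, since this sum is a function of $X_{A^c}$. The sum equals $X_1$ plus noise from $m-1$ hidden covariates. A polynomial of degree $r$ in $X_1$ can be imitated by a polynomial in this noisy sum. The discrepancy consists of about $m^r$ faint interactions among the hidden covariates, and it is invisible when $m^r$ is small compared with the cost $m\lambda$ of searching for them.

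**Remark 1.** The imitating laws can have more than one nontrivial Markov boundary. For designs with densities, excluding such laws does not improve the envelope.

To see this, take a law satisfying $\mathcal H_A$ and a nontrivial event for $Y$. Round the conditional probability of that event to a fine grid, and perturb it by a still smaller injective Borel code of $X_{A^c}$. This changes the law arbitrarily little in total variation. Any Markov boundary of the new law must determine $X_{A^c}$. No coordinate is determined by $p-2$ others, so $A^c$ is the unique nontrivial Markov boundary. Level constraints pass to total variation limits.

## 3 Hypothesis testing

The tests in this section are defined for any known compositional law of $X$.

### 3.1 Testing through a bound on the null mean

Choose a set $R\not\ni1$ with $|R|\le m-2$, and a *working score*

$$f=\sum_l\psi_l(X_1)\,\eta_l(V).$$

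The sum is finite, $\sum_l\eta_l^2\le1$ pointwise, and $\mu_4=E(\sum_l\psi_l(X_1)^2)^2<\infty$. Thus $Ef^4\le\mu_4$ whatever the law of $Y$ given $X$. Put

$$T=\sqrt n\,\mathbb P_nf,\qquad\theta=\sqrt n\,Ef,\qquad\hat\sigma^2=\mathbb P_nf^2 .$$

With independent covariates and centered $\psi_l$, the null would force $\theta=0$. Under compositionality it does not. However, a large $\theta$ under the null must leave traces in the other unimportant covariates, and this lets us bound $\theta$ from the data.

Fix $\delta\in(0,\alpha/3)$ and set $\epsilon_n=2(\mu_4/n)^{1/4}/\delta$. Given a bound $\hat b$, we reject when

$$T>\hat b+z_{\alpha-3\delta}(\hat\sigma+\epsilon_n)+\epsilon_n.\tag{1}$$

### 3.2 Obtaining the bound

**The quadratic bound.** For $i\in J$, call a square-integrable function $\psi_{il}(X)$ a *proxy* for $\psi_l$ if

$$E[\psi_{il}(X)\mid X_{\{1,i\}^c}]=E[\psi_l(X_1)\mid X_{\{1,i\}^c}].$$

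For exchangeable $X$, one can take $\psi_{il}=\psi_l(X_i)$. Let $K$ be the sum over $l$ of the largest eigenvalue of $(E\psi_{il}\psi_{i'l})_{i,i'\in J}$. Define the vector $\xi$ by $\xi_i=\sum_l\psi_{il}(X)\eta_l(V)$, and write $\xi^{(t)}$ for its value at observation $t$. Set

$$U=\frac1{n-1}\sum_{s\ne t}\xi^{(s)\top}\xi^{(t)},\qquad \hat b_{\rm quad}=\left(\frac{2\max(U,0)+8K\sqrt p/\delta}{m-1-|R|}\right)^{1/2}.$$

The proxies, $K$ and $\mu_4$ do not depend on the data. Given them, the test takes $O(np)$ operations.

**The scan bound.** Choose $2\le k\le m-|R|$, and let $A$ range over the $k$-subsets of $J\cup\{1\}$ that contain 1. Put

$$\psi_{Al}=E[\psi_l(X_1)\mid X_{A^c}],\qquad f_A=\sum_l\psi_{Al}\,\eta_l(V),\qquad\kappa^2=\max_A\sum_lE\psi_{Al}^2 .$$

Let $f_A^\circ$ be $f_A$ clipped to $[-n^{1/4},n^{1/4}]$, and set

$$\hat b_{\rm scan}=\max_A\sqrt n\,\mathbb P_nf_A^\circ+\kappa/\sqrt\delta+\mu_4n^{-1/4}.$$

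### 3.3 Validity and power

**Theorem 3.1 (Finite-sample validity).** *For any known compositional law of $X$ and any $n\ge2$, the test (1) with $\hat b_{\rm quad}$ or $\hat b_{\rm scan}$ is valid for $\mathcal H(m)$.*

Validity does not require $R$ or $f$ to be well chosen, so both may be fitted on independent data.

Under Assumption 1, good proxies always exist. Define the operator $\mathcal T_i\varphi=E\big[E[\varphi(Z_1)\mid Z_1+Z_i]\mid Z_1\big]$. By (iii), it has norm at most $1-c$ on centered functions. For $l\ge1$, let $\varphi_{il}=(1-\mathcal T_i)^{-1}\pi_l$ and

$$\psi_{il}(x)=\pi_l(x_1)-\varphi_{il}(x_1)+E[\varphi_{il}(Z_1)\mid Z_1+Z_i=x_1+x_i].\tag{2}$$

**Theorem 3.2 (Power).** *In the setting of Theorem 2.1, fix $\delta$ and a working score $f=\sum_{l=r+1}^L\pi_l(X_1)\eta_l(V)$ with $\|f\|>0$ and $E_{P_0}[\eta_l(V)\mid X_R]=0$. Suppose that one of the following holds:*

- *(a) $r=0$, $m\gg\sqrt p$, and we use $\hat b_{\rm quad}$ with the proxies (2);*
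- *(b) $r\ge1$, $\lambda\ll m^r$, and we use $\hat b_{\rm scan}$ with $k=\min(m-|R|,\lceil\log^2p\rceil)$.*

*Then the power of (1) against $Q_n$ is at least $\Phi(\langle f,g\rangle/\|f\|-z_{\alpha-3\delta})-o(1)$.*

Taking $\delta$ small and $f$ nearly proportional to $\sum_{l>r}\pi_lh_l$ brings this arbitrarily close to $\beta_r$.

## 4 Limits of restricted tests

### 4.1 Randomization tests

Let $\mathbb X$ and $\mathbb Y$ denote the design matrix and the response vector. Call a test $\phi$ *conditionally valid* if $E[\phi\mid\mathbb X_{A^c},\mathbb Y]\le\alpha$ under $\mathcal H_A$, for every $A\ni1$ with $|A|\ge m$.

The Bonferroni version of BCP has this property whenever its base p-values come from conditional randomization tests, whatever their test statistics. So does the Simes version, if its positive dependence condition holds conditionally.

**Theorem 4.1 (Cost of conditioning).** *In the setting of Theorem 2.1, suppose that $R=\emptyset$, that $X$ is negatively associated, and that $\log(p/m)\gg\sqrt{\log p}$. Then conditionally valid tests have power at most $\beta_1+o(1)$ against $Q_n$.*

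Dirichlet, multinomial and Dirichlet-multinomial vectors are negatively associated (Joag-Dev and Proschan, 1983). So in the linear model of Example 1 with $m=p^{0.99}$, every conditionally valid test has trivial limiting power, while the quadratic test approaches the unconstrained optimum.

### 4.2 Polynomial-time tests

When $m\to\infty$, the scan bound searches superpolynomially many sets. The next result suggests that this is unavoidable for large $n$.

In the *planted subtensor problem of order $r$*, one observes independent variables $G_S\sim N(\mu\mathbf 1\{S\subseteq B\},1)$ for all $S\subseteq J$ with $1\le|S|\le r$. The task is to decide whether $B=\emptyset$ or $|B|=m-1$.

We count as one step an exact real operation, a draw from $P_0$ or $N(0,1)$, or an evaluation of one of finitely many fixed functions of $V$. Polynomially many constants that do not depend on the input may be precomputed.

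**Theorem 4.2 (Reduction).** *In the setting of Theorem 2.1, fix $r\ge2$ and suppose that $n\ge p^{6r}$. Let $\phi_n$ be valid tests with $\liminf E_{Q_n}\phi_n>\beta_r$. Then for some constant $\mu$ and all large $p$, the planted subtensor problem of order $r$ can be solved with error probability at most $0.01$, using $O(1)$ calls to $\phi_n$ and an expected number of further steps polynomial in $n$.*

For $m\le p^{1/2-\epsilon}$, no polynomial-time algorithm is believed to exist at any constant $\mu$; see Deshpande and Montanari (2015) for $r=2$. This is a conjecture. The planted clique reductions of Ma and Wu (2015) and Luo and Zhang (2022) cover vanishing $\mu$ only.

If the conjecture holds for every order in this model of computation, then polynomial-time tests face an all-or-nothing transition at the exponent $1/2$. At $n=p^{6r}$ they can approach $\beta_0$ when $m\gg\sqrt p$. When $m\le p^{1/2-\epsilon}$, their limiting power cannot exceed $\beta_r$, which tends to $\alpha$ as $r$ grows.

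## 5 Discussion

For conditioned product designs, some sparsity assumption is necessary for root-$n$ inference as $p$ grows, but a very weak one is sufficient. The analyst may allow all but a vanishing fraction of the covariates to be important and lose nothing against the alternatives considered here. Reaching that limit can require giving up conditional validity.

The results have several limits. The impossibility statements concern root-$n$ alternatives and do not rule out detecting stronger signals. The envelope is not determined in the critical windows, or for designs with further dependence such as the correlated logistic-normal. As with any power envelope, attaining it requires a working score and a set $R$ that match the alternative. Our finite-sample constants are conservative, and we have not evaluated them numerically. The optimal power of false discovery rate control remains open.

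## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. *Biometrics* 64.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.

Bhaduri, R., Ma, S. and Janson, L. (2025). Compositional covariate importance testing via partial conjunction of bivariate hypotheses. arXiv:2501.00566.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Butucea, C. and Ingster, Y. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

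Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7.

Deshpande, Y. and Montanari, A. (2015). Improved sum-of-squares lower bounds for hidden clique and hidden submatrix problems. arXiv:1502.06590.

Diaconis, P. and Freedman, D. (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *J. Theoret. Probab.* 1.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.

Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. *Electron. J. Stat.* 16.

Kotekal, S. and Gao, C. (2023). Minimax rates for sparse signal detection under correlation. *Inf. Inference* 12.

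Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

Luo, Y. and Zhang, A. R. (2022). Tensor clustering with planted structures: statistical optimality and computational limits. *Ann. Statist.* 50.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. *Ann. Statist.* 52.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

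Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

Wang, W. and Janson, L. (2022). A high-dimensional power analysis of the conditional randomization test and knockoffs. *Biometrika* 109.

## A Proof of Theorems

### A.1 Preliminaries

Write $\bar x_i=x_i-EZ_i$ and $W_B=\sum_{i\in B}\bar x_i$. The symbol $E_Z$ denotes expectation with the covariates set equal to the independent $Z_i$. Under Assumption 1, the law of $X_B$ given $X_{B^c}$ is that of $Z_B$ given its sum. For fixed $a\ge0$ and large $k$, we use the bound

$$\int|t|^a(1+t^2)^{-ck}\,dt\le Ck^{-(a+1)/2}.\tag{3}$$

**Lemma A.1.** *Under Assumption 1, the following hold for large $p$ and $|B|\le3p/4$.*

*(a) The law of $X_B$ has density at most $C$ with respect to that of $Z_B$. For fixed $B$, this density tends to 1 pointwise.*

*(b) For integrable $F=F(x_B)$,*

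$$|EF(X_B)|\le C\sqrt p\int_{\mathbb T}\big|E_Z[Fe^{\mathrm itW_B}]\big|\,(1+t^2)^{-cp/4}\,dt.$$

*(c) For fixed $l\ge1$ and any such $B\ni1$, $\ E\big(E[\pi_l(X_1)\mid X_{B^c}]^2\big)\le C|B|^{-l}$.*

*Proof.* For $|u|\le c$, tilt each $Z_i$ by $e^{u\bar z_i}/M_i(u)$, and let $\rho_{B,u}$ be the resulting density or mass function of $W_B$. The tilted variables have bounded third moments by (i). Their variances are at least $2c$, by (ii) with $t\to0$.

Hence the characteristic function of the standardized sum tends to $e^{-t^2/2}$ as $|B|\to\infty$, uniformly in $B$ and $u$. By (ii), on the domain of inversion it is dominated by $(1+t^2/(C|B|))^{-c|B|}$. This bound decreases in $|B|$ and is eventually integrable. Fourier inversion therefore gives a uniform local limit theorem. In particular, for large $|B|$, $\rho_{B,u}\le C|B|^{-1/2}$ everywhere, and $\rho_{B,u}\ge|B|^{-1/2}/C$ within $O(|B|^{1/2})$ of its mean.

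Put $\bar\tau=\tau_p-\sum_{i\le p}EZ_i$. The density in (a) equals $\rho_{B^c,0}(\bar\tau-W_B)/\rho_{[p],0}(\bar\tau)$, so (a) follows from the local limit theorem. Writing the numerator as a Fourier integral and applying (ii) gives (b).

For (c), let $k=|B|$ and $\chi(w)=E_Z[\pi_l(Z_1)\mid W_B=w]$. By (a), it suffices to bound $E_Z\chi(W_B)^2$. By Jensen's inequality we may take $k$ large.

If $|w|\le2c^2k$, some tilt with $|u|\le|w|/(2ck)$ gives $W_B$ mean $w$. Tilting does not change the conditional law given the sum, so

$$\chi(w)=\frac1{2\pi\rho_{B,u}(w)}\int_{\mathbb T}e^{-\mathrm itw}\,\frac{E_Z[\pi_l(Z_1)e^{(u+\mathrm it)\bar Z_1}]}{M_1(u)}\prod_{i\in B\setminus\{1\}}\frac{M_i(u+\mathrm it)}{M_i(u)}\,dt .$$

Since $\pi_l$ is orthogonal to polynomials of lower degree, Taylor's theorem and (i) bound the inner expectation by $C|u+\mathrm it|^l$. Also $M_1(u)\ge1$. By (ii) and (3),

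$$|\chi(w)|\le C(|u|+k^{-1/2})^l\le C\big((|w|+\sqrt k)/k\big)^l .$$

This range of $w$ contributes at most $Ck^{-l}$ to $E_Z\chi^2$. The remaining range has exponentially small probability by Bernstein's inequality, and $E_Z\chi^4\le E\pi_l(Z_1)^4$. Cauchy–Schwarz completes the proof. ∎

**Lemma A.2.** *Let $Q_n$ be a local alternative with score $g$.*

*(a) Under $P_0^n$, $\ \log(dQ_n^n/dP_0^n)=\sqrt n\,\mathbb P_ng-\|g\|^2/2+o_P(1)$.*

*(b) Suppose that another sequence of laws of the sample has this expansion with score $\tilde g$, and that tests $\phi_n$ reject with probability at most $\alpha+o(1)$ under it. Then $E_{Q_n}\phi_n\le\Phi(\|g-\tilde g\|-z_\alpha)+o(1)$.*

*(c) For any $F(X,Y)$, $\ \sqrt n\,|E_{Q_n}F-E_{P_0}F|\le C(E_{Q_n}F^2+E_{P_0}F^2)^{1/2}$.*

*Proof.* The likelihood ratio depends only on $(X_1,X_R,Y)$, and $g$ is centered given $X$. By Lemma A.1(a), the convergence in Definition 2.1 also holds under the law of $X$. By the same lemma, $g^2$ is uniformly integrable and $E_{P_0}g^2\to\|g\|^2$. The standard proof of local asymptotic normality (van der Vaart, 1998, Theorem 7.2) then gives (a).

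Part (b) follows from Le Cam's third lemma and the Neyman–Pearson lemma. Part (c) follows from Cauchy–Schwarz, because the Hellinger distance between $Q_n$ and $P_0$ is $O(n^{-1/2})$. ∎

### A.2 Proof of Proposition 2.1

The moment bound in (i) is clear. The ratio $|M_i(u+\mathrm it)|/M_i(u)$ equals $(1+t^2/(1-u)^2)^{-a_i/2}$ in the Gamma case and $e^{-a_it^2/2}$ in the Gaussian case. In the integer cases, the values 0 and 1 have probabilities bounded below under all small tilts. So the squared ratio is at most $1-c'(1-\cos t)$ for some $c'>0$. In each case (ii) follows for small $c$.

For (iii), recall that the maximal correlation between the partial sums of $N$ and $N+1$ nondegenerate i.i.d. variables with finite variance is $\sqrt{N/(N+1)}$ (Dembo, Kagan and Shepp, 2001). This settles the Bernoulli case.

The other families are convolution semigroups in $a_i$. Choose an integer $N$ with $a_1/N\le\inf_ia_i$. Then $Z_1$ is a sum of $N$ i.i.d. pieces, and $Z_i$ is one further piece plus independent noise. Independent noise cannot increase maximal correlation. ∎

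### A.3 Proof of Theorem 2.1

Truncating $h_l$ and recentering it given $X_R$ produces bounded, conditionally centered approximations to $h_l$. So Theorems 3.1 and 3.2 give $\liminf\Pi_n\ge\beta_r$ whenever $\lambda\ll m^r$, for $r\ge0$. If $I_r=0$, the trivial test suffices.

Since $\beta_r\to\alpha$, it remains to show that $\limsup\Pi_n\le\beta_r$ in two cases: $r=0$, and $r\ge1$ with $m^{r-1}\ll\lambda$. Choose

$$\tilde g=\sum_{a=0}^r\bar x_1^{\,a}\,e_a(v),\qquad e_a\text{ bounded},\quad E_{P_0}[e_a(V)\mid X_R]=0,\tag{4}$$

with $\|g-\tilde g\|$ arbitrarily close to $\sqrt{I_r}$. By Lemma A.2(b), it suffices to find a local alternative with score $\tilde g$ under which all valid tests reject with probability at most $\alpha+o(1)$.

For $r=0$, the law $(1+\tilde g/\sqrt n)P_0$ satisfies $\mathcal H_{R^c}$, and we are done.

Now let $r\ge1$. Then $\lambda\to\infty$, so $m\ll\sqrt p$. If $r\ge2$, we also have $m\ll\log p$. In either case, $m^r\le n^{1-\epsilon}$ for some fixed $\epsilon>0$ and all large $p$.

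**Step 1: Construction of null laws.** For $B\subseteq J$, define the Appell polynomials $H_{B,b}$ in $W_B$ by

$$\sum_{b\ge0}H_{B,b}\frac{u^b}{b!}=\frac{e^{uW_B}}{\prod_{i\in B}M_i(u)} .$$

Then $H_{B,0}=1$. For $b\ge1$, $E_ZH_{B,b}=0$ and $H_{\emptyset,b}=0$. For $D\subseteq B$,

$$H_{B,b}=\sum_{a=0}^b\binom baH_{D,a}H_{B\setminus D,b-a}.\tag{5}$$

Each $H_{B,b}$ is a fixed linear combination of products of a power of $W_B$ and cumulants of $W_B$, of total order $b$. The first cumulant vanishes, and the cumulant of order $a\ge2$ is at most $C|B|\le C|B|^{a/2}$ in absolute value. So, by Rosenthal's inequality, for fixed $q$,

$$(E_Z|H_{B,b}|^q)^{1/q}\le C|B|^{b/2}.\tag{6}$$

Put

$$U_{B,a}=\sum_{b=0}^a\binom ab\bar x_1^{\,a-b}H_{B,b},\qquad g_B=\sum_{a=0}^re_a(v)U_{B,a},\qquad N_B=\sum_{a=0}^r\|e_a\|_\infty|U_{B,a}| .$$

The generating function of the $U_{B,a}$ is $e^{u(\bar x_1+W_B)}/\prod_{i\in B}M_i(u)$. So $U_{B,a}$ depends on $x$ only through $W_A$, where $A=B\cup\{1\}$. By the sum constraint, $W_A$ is a function of $x_{A^c}$. Define

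$$g_B^\circ=g_B\mathbf 1\{N_B\le\sqrt n/2\},\qquad P_B=(1+g_B^\circ/\sqrt n)\,P_0 .$$

We have $|g_B^\circ|\le\sqrt n/2$ and $E_{P_0}[g_B^\circ\mid X]=0$. Thus $P_B$ is a probability law with the correct marginal for $X$.

Since $R\subseteq A^c$, the law $P_B$ satisfies $\mathcal H_A$. It therefore satisfies $\mathcal H(m)$ when $|B|=m-1$. On the other hand $g_\emptyset=\tilde g$, so $P_\emptyset$ is a local alternative with score $\tilde g$. Finally,

$$g_B-g_\emptyset=\sum_{b=1}^rd_b(x_1,v)H_{B,b},\qquad d_b=\sum_{a=b}^r\binom ab\bar x_1^{\,a-b}e_a(v).\tag{7}$$

**Step 2: Reduction to inner products.** Let $B,B'$ be independent uniform $(m-1)$-subsets of $J$, and let $\bar P=E_BP_B^n$. Valid tests reject with probability at most $\alpha$ under $\bar P$. It therefore suffices to prove $\chi^2(\bar P\,\|\,P_\emptyset^n)\to0$. We have

$$1+\chi^2(\bar P\,\|\,P_\emptyset^n)=E_{B,B'}(1+\Delta/n)^n\le E_{B,B'}e^{\Delta},\qquad\Delta=E_{P_0}\frac{(g_B^\circ-g_\emptyset^\circ)(g_{B'}^\circ-g_\emptyset^\circ)}{1+g_\emptyset^\circ/\sqrt n}.$$

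By (6) and Lemma A.1(a), every fixed $L^q(P_0)$ norm of $N_B$ is at most $Cm^{r/2}$. Hence

$$\big(E_{P_0}(g_B-g_B^\circ)^2\big)^{1/2}\le(2/\sqrt n)^{q-1}(E_{P_0}N_B^{2q})^{1/2}\le C\sqrt n\,(m^r/n)^{q/2}.$$

For a large fixed $q$, this is $O(1/n)$. The same bound holds for $B'$ and $\emptyset$. So removing the truncations in the numerator of $\Delta$ changes it by $o(1)$, uniformly in $B$ and $B'$.

Using (7) and integrating out $Y$, we get

$$\Delta=\sum_{b,b'=1}^rE\big[\omega_{bb'}(X_1,X_R)H_{B,b}H_{B',b'}\big]+o(1),\qquad|\omega_{bb'}|\le C(1+|\bar x_1|)^{2r}.\tag{8}$$

**Step 3: Bounding the inner products.** For $S\subseteq J$ with $|S|\le m$,

$$E_Z[H_{S,a}e^{\mathrm itW_S}]=\frac{\partial^a}{\partial u^a}\Big|_{u=0}\ \prod_{i\in S}\frac{M_i(u+\mathrm it)}{M_i(u)} .$$

Each factor has modulus at most 1 at $u=0$. By (i), each differs from 1 by at most $C|t|$ on a fixed complex disc around $u=0$. By Cauchy's estimate, each derivative of positive order of a factor is $O(|t|)$.

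In the Leibniz expansion, at most $Cm^s$ terms differentiate exactly $s$ factors. So for $a\ge1$,

$$\big|E_Z[H_{S,a}e^{\mathrm itW_S}]\big|\le C\,m|t|\,(1+m|t|)^{a-1}.\tag{9}$$

Let $D=B\cap B'$, and expand $H_{B,b}$ and $H_{B',b'}$ by (5). Under $E_Z$, each term factorizes over $D$, $B\setminus D$ and $B'\setminus D$.

If $D\neq\emptyset$, bound the first factor by $C|D|^r$ using (6), and the other two by (9) or by 1. If $D=\emptyset$, only one term survives, and (9) applies to both of its factors. In both cases,

$$\big|E_Z[H_{B,b}H_{B',b'}e^{\mathrm itW_{B\cup B'}}]\big|\le C\big(|D|^r+m^2t^2\big)(1+m|t|)^{2r}.$$

Apply Lemma A.1(b) to (8), with the set $\{1\}\cup R\cup B\cup B'$. Under $E_Z$, the factor involving $\omega_{bb'}$ separates and has bounded expectation. By (3) and $m\le\sqrt p$,

$$\Delta\le C\big(|D|^r+m^2/p\big)+o(1)\le Cm^{r-1}|D|+o(1).$$

**Step 4: Averaging over the overlap.** Since $|J|\ge p/2$, we have $\Pr(|D|\ge s)\le(2m^2/p)^s/s!$. Therefore

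$$E_{B,B'}e^{\Delta}\le(1+o(1))\exp\Big(\frac{2m^2}p\,e^{Cm^{r-1}}\Big).$$

Now $m^2/p=1/(e^\lambda-1)$, $\lambda\to\infty$ and $m^{r-1}\ll\lambda$. The right side tends to 1, as required. ∎

### A.4 Proof of Theorem 3.1

Fix a law satisfying $\mathcal H(m)$. We first show that $\Pr(\theta>\hat b)\le\delta$ for both bounds.

**Step 1: The quadratic bound.** By weak union, $\mathcal H_{\{1,i\}}$ holds for at least $m-1-|R|$ indices $i\in J$. For such $i$, $E[\eta_l(V)\mid X]$ is a function of $X_{\{1,i\}^c}$. The definition of a proxy then gives $E\xi_i=Ef$. With $\nu=n\|E\xi\|_2^2$, it follows that

$$(m-1-|R|)\,\theta^2\le\nu .$$

By Cauchy–Schwarz, $E(w^\top\xi)^2\le K\|w\|_2^2$ for all $w$. So the covariance matrix $\Omega$ of $\xi$ has norm at most $K$. We have $EU=\nu$ and

$$\operatorname{Var}U=4n\,(E\xi)^\top\Omega\,(E\xi)+\frac{2n}{n-1}\operatorname{tr}\Omega^2\le4K\nu+4K^2p .$$

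By Chebyshev's inequality, with probability at least $1-\delta$,

$$\nu\le U+2\sqrt{K\nu/\delta}+2K\sqrt{p/\delta}\le U+\nu/2+4K\sqrt p/\delta .$$

On this event $\theta\le\hat b_{\rm quad}$.

**Step 2: The scan bound.** By weak union, $\mathcal H_A$ holds for one of the scanned sets $A$, and then $Ef_A=Ef$. Cauchy–Schwarz and Jensen give $Ef_A^2\le\kappa^2$ and $Ef_A^4\le\mu_4$. Hence

$$\sqrt n\,|Ef_A-Ef_A^\circ|\le\mu_4n^{-1/4}.\tag{10}$$

Chebyshev's inequality for $\mathbb P_nf_A^\circ$ now gives $\theta\le\hat b_{\rm scan}$ with probability at least $1-\delta$.

**Step 3: The level.** Let $\sigma^2=\operatorname{Var}f$. By Chebyshev's inequality, $Ef^2\le\hat\sigma^2+\sqrt{\mu_4/(n\delta)}$ with probability at least $1-\delta$. On that event $\sigma\le\hat\sigma+\epsilon_n$. It remains to show that

$$\Pr(T-\theta>z_{\alpha-3\delta}\,\sigma+\epsilon_n)\le\alpha-2\delta .$$

If $\sigma^2\le\delta\epsilon_n^2$, Chebyshev's inequality bounds this probability by $\delta<\alpha-2\delta$. Otherwise, use $E|f-Ef|^3\le4\sigma\sqrt{\mu_4}$. The Berry–Esseen error is then at most $4\sqrt{\mu_4/n}/\sigma^2\le\delta$, which again gives the claim.

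The three error probabilities sum to at most $\alpha$. ∎

### A.5 Proof of Theorem 3.2

We have $E_{P_0}f=0$, and $\mu_4$ is bounded by Lemma A.1(a). So $\epsilon_n\to0$. By Lemma A.2(a) and Le Cam's third lemma, under $Q_n$ we have $T\Rightarrow N(\langle f,g\rangle,\|f\|^2)$ and $\hat\sigma\to\|f\|$ in probability. It suffices to show that $\hat b\le o_P(1)$.

**Case (a).** The functions (2) are proxies, because the law of $(X_1,X_i)$ given the other covariates is that of $(Z_1,Z_i)$ given their sum. Moreover,

$$E_Z[\psi_{il}\mid Z_1]=\pi_l-(1-\mathcal T_i)\varphi_{il}=0 .$$

Under $E_Z$, the $\psi_{il}$ are conditionally independent across $i$ given $Z_1$. Hence they are orthogonal, and their norms are at most $1+1/c$. Splitting $J$ into two halves and applying Lemma A.1(a) to each shows that $K\le C$.

Since $E_{P_0}[\eta_l\mid X]=0$, we have $E_{P_0}\xi=0$. Lemma A.2(c), applied to $w^\top\xi$ for unit vectors $w$, gives $\nu\le C$ under $Q_n$. By the variance bound in Section A.4, $U=O_P(\sqrt p)$. Thus $\hat b_{\rm quad}^2=O_P(\sqrt p/m)=o_P(1)$.

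**Case (b).** We first check that $\log p\ll k^r$. If $m\le p^{1/4}$, then $\lambda\ge\frac12\log p$, so $\log p\ll m^r$ and the claim follows. Otherwise $k=\lceil\log^2p\rceil$.

By Lemma A.1(c), $\kappa^2\le Ck^{-r-1}$. Hence $\kappa^2k\log p\to0$.

Since $E_{P_0}f_A=0$, Lemma A.2(c) and (10) give $\sqrt n\,E_{Q_n}f_A^\circ\le C\kappa+\mu_4n^{-1/4}$. There are at most $p^{k-1}$ scanned sets. By Bernstein's inequality and a union bound, with probability at least $1-1/p$,

$$\max_A\sqrt n\,(\mathbb P_n-E_{Q_n})f_A^\circ\le\kappa\sqrt{2k\log p}+n^{-1/4}k\log p\to0 .$$

Therefore $\hat b_{\rm scan}\le o_P(1)$. ∎

### A.6 Proof of Theorem 4.1

Take $\tilde g=e_0(y)+\bar x_1e_1(y)$ as in (4). Under $P_0$, the variables $X$ and $Y$ are independent. Let $\tilde M_i$ be the moment generating function of $X_i-EX_i$. By Lemma A.1(a), $1\le\tilde M_i(u)\le e^{Cu^2}$ for small $u$. With $u_t=e_1(Y_t)/\sqrt n$, put

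$$L_0=\prod_{t=1}^n\Big(1+\frac{e_0(Y_t)}{\sqrt n}\Big),\qquad L_i=\prod_{t=1}^n\frac{e^{u_t(X_{ti}-EX_i)}}{\tilde M_i(u_t)}\quad(i\ge1).$$

The mean and variance of $X_1$ converge to those of $Z_1$. A Taylor expansion then shows that the law $\tilde P=L_0L_1P_0^n$ has the expansion in Lemma A.2(a) with score $\tilde g$. So it suffices to prove $E_{\tilde P}\phi\le\alpha+o(1)$.

Let $\epsilon=\sqrt{m/p}$. For $B\subseteq J$, define

$$w_B=L_0L_1\prod_{i\in B}\epsilon L_i\prod_{i\in J\setminus B}(1-\epsilon L_i)_+ .$$

The columns in $A=B\cup\{1\}$ enter only through their row sums. So $w_B$ is a function of $(\mathbb X_{A^c},\mathbb Y)$. Conditional validity gives $E_{P_0}[\phi w_B]\le\alpha E_{P_0}w_B$ whenever $|B|\ge m-1$.

Given the data, let the random set $\mathcal B$ contain each $i\in J$ independently with probability $\min(1,\epsilon L_i)$. Then $w_B\ge L_0L_1\Pr(\mathcal B=B\mid\mathbb X,\mathbb Y)$. Summing over $B$,

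$$E_{\tilde P}\big[\phi\,\mathbf 1\{|\mathcal B|\ge m-1\}\big]\le\alpha\sum_{B\subseteq J}E_{P_0}w_B=\alpha\,E_{P_0}\Big[L_0L_1\prod_{i\in J}\max(1,\epsilon L_i)\Big].\tag{11}$$

Negative association is preserved by multiplying all coordinates by a common scalar, by independent unions, and by increasing functions of disjoint sets of coordinates. So $(L_i)_{i\ge1}$ is negatively associated given $\mathbb Y$. The conditional expectation of a product of nonnegative increasing functions of the $L_i$ is then at most the product of their conditional expectations (Joag-Dev and Proschan, 1983).

Take $q=\sqrt{\log p}$, which is $o(\sqrt n)$. Then $E[L_i^q\mid\mathbb Y]\le e^{Cq^2}$ and $\max(1,\epsilon L_i)\le1+\epsilon^qL_i^q$. The right side of (11) is therefore at most

$$\alpha\exp\big(p^{1+C}\epsilon^q\big).$$

This tends to $\alpha$ because $\log(1/\epsilon)\gg\sqrt{\log p}$.

Finally, $E_{P_0}|\log L_i|\le C$ and $\epsilon\to0$. By Markov's inequality, with probability tending to one, at least half of the $L_i$, $i\in J$, exceed $\sqrt\epsilon$. On that event the conditional mean of $|\mathcal B|$ is at least $p\epsilon^{3/2}/4=m/(4\sqrt\epsilon)\gg m$.

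By Chebyshev's inequality, $|\mathcal B|\ge m-1$ with probability tending to one under $P_0^n$. By contiguity, the same holds under $\tilde P$. With (11), this proves the claim. ∎

### A.7 Proof of Theorem 4.2

Choose $\tilde g$ as in (4) with $\Phi(\|g-\tilde g\|-z_\alpha)<\liminf E_{Q_n}\phi_n$. Define $P_B$ as in Step 1 of Section A.3, a construction that applies to every $m$. By Lemma A.2(b), applied along subsequences,

$$\liminf E_{P_\emptyset}\phi_n>\alpha,\qquad\text{whereas}\qquad E_{P_B}\phi_n\le\alpha\ \text{ if }|B|=m-1.\tag{12}$$

We turn a subtensor instance with hidden set $B$ into a sample whose law is within $o(1)$ of $P_B^n$ in total variation.

**Step 1: An exponential family.** Apply (5) repeatedly in (7), and group the terms by the covariates they involve. This gives

$$g_B-g_\emptyset=\sum_{S\subseteq B,\ 1\le|S|\le r}\tilde F_S .$$

Here $\tilde F_S$ does not depend on $B$. It is a fixed linear combination of terms $d_b\prod_{i\in S}H_{\{i\},b_i}$ with all $b_i\ge1$ and $\sum_ib_i=b$.

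When the covariates are the independent $Z_i$, the $\tilde F_S$ are orthogonal with bounded norms. Split $J$ into $2r$ nearly equal parts, and assign each $S$ to a union of $r$ parts that contains it. Applying Lemma A.1(a) to each union gives $E_{P_0}(\sum_Sw_S\tilde F_S)^2\le C\|w\|_2^2$.

Let $\mathcal E=\{\max_i|\bar x_i|\le\log^2n\}$, so that $P_0(\mathcal E^c)=o(1/n)$. Define

$$F_S=\frac{\tilde F_S\mathbf 1_{\mathcal E}}{\mu\,(1+g_\emptyset^\circ/\sqrt n)},\qquad\vartheta_S=\mu\mathbf 1\{S\subseteq B\}.$$

Under $P_\emptyset$, the vector $F$ is centered. For a large constant $\mu$, its covariance matrix $\Gamma$ satisfies $\Gamma\preceq\mathrm{Id}/2$. Both $\|F\|_2$ and $\|\vartheta\|_2$ are at most $\Lambda=Cp^{r/2}\log^{2r}n$. Since $n\ge p^{6r}$, we have $\Lambda^5\ll\sqrt n$.

On $\mathcal E$, we have $N_B\le C(p\log^2n)^r\ll\sqrt n$, so no truncation occurs. Thus $dP_B/dP_\emptyset=1+\vartheta^\top F/\sqrt n$ on $\mathcal E$.

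Let $\tilde P_\vartheta$ be the law proportional to $e^{\vartheta^\top F/\sqrt n}P_\emptyset$. Its density is $1+\vartheta^\top F/\sqrt n+O(\Lambda^4/n)$. Its squared Hellinger distance from $P_B$ is therefore $O(\Lambda^8/n^2)+o(1/n)=o(1/n)$. So it suffices to simulate $\tilde P_\vartheta^n$.

**Step 2: Producing one observation.** Let $\Sigma_t=\mathrm{Id}-t\Gamma/n$, so that $\Sigma_t\succeq\mathrm{Id}/2$ for $0\le t\le n$. Suppose that $O\sim\tilde P_\vartheta$ and $G'\sim N(\Sigma_t\vartheta,\Sigma_t)$ are independent, and put $G=G'+F(O)/\sqrt n$.

Their joint density depends on $\vartheta$ only through $e^{\vartheta^\top G}$ and a normalizing constant. So the conditional law of $O$ given $G$ does not depend on $\vartheta$. Its density with respect to $P_\emptyset$ is proportional to

$$\exp\Big(\frac{G^\top\Sigma_t^{-1}F}{\sqrt n}-\frac{F^\top\Sigma_t^{-1}F}{2n}\Big).\tag{13}$$

We claim that the law of $G$ is within $C\Lambda^5n^{-3/2}$ of $N(\Sigma_{t-1}\vartheta,\Sigma_{t-1})$ in total variation. The latter is the law of $G'+\zeta$, for an independent $\zeta\sim N(\Gamma\vartheta/n,\Gamma/n)$. By the density expansion in Step 1, the vectors $F(O)/\sqrt n$ and $\zeta$ compare as follows:

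- their means differ by $O(\Lambda^5n^{-3/2})$;
- their second moment matrices differ by $O(\Lambda^4n^{-3/2})$ in nuclear norm;
- their third absolute moments are $O(\Lambda^3n^{-3/2})$.

Because $\Sigma_t\succeq\mathrm{Id}/2$, the derivatives of the density of $G'$ of order at most three in any unit direction have $L^1$ norm at most an absolute constant. A second-order Taylor expansion of that density proves the claim.

**Step 3: Producing the sample.** The subtensor instance is $G^{(0)}\sim N(\Sigma_0\vartheta,\Sigma_0)$. For $t=1,\dots,n$, draw $O_t$ from (13) with $G=G^{(t-1)}$, and set $G^{(t)}=G^{(t-1)}-F(O_t)/\sqrt n$.

By Step 2 and induction, the law of $(O_1,\dots,O_t,G^{(t)})$ is within $Ct\Lambda^5n^{-3/2}$ of $\tilde P_\vartheta^t\otimes N(\Sigma_t\vartheta,\Sigma_t)$. At $t=n$ this error is $o(1)$, uniformly in $B$.

If $\|G^{(t-1)}\|_2\le n^{1/4}$, the weight (13) lies in $[1/2,2]$. Rejection sampling from $P_0$ then needs $O(1)$ expected draws. Otherwise we abort. Under the Gaussian law this has probability $o(1/n)$ at each step, so it adds $o(1)$ to the total error.

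**Step 4: Amplification.** Start from an instance with elevation $\mu\sqrt N$, for a fixed integer $N$. Append $N-1$ independent pure noise instances, and mix them by an $N\times N$ orthogonal matrix whose first column has all entries $N^{-1/2}$. This gives $N$ independent instances with elevation $\mu$ and the same $B$.

Apply Step 3 and then $\phi_n$ to each instance. By (12), the rejection probabilities for $B=\emptyset$ and for $|B|=m-1$ are separated by a positive constant. For a large fixed $N$, thresholding the fraction of rejections distinguishes the two cases with error probability at most $0.01$. ∎
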